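# A Two-Step Spectral Gradient Projection Method with the Optimal Asymptotic Rate at Regular Solutions of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Awwal, Wang, Kumam and Mohammad proved that their two-step spectral gradient projection method converges for Lipschitz monotone equations with convex constraints in $\mathbb R^n$. Their theorem gives no rate. We propose a different rule for the stepsizes. The resulting method still moves only along positive multiples of $-F$ and stores a fixed number of vectors. It converges for every solvable continuous monotone equation in $\mathbb R^n$, and weakly in a Hilbert space if $F$ is uniformly continuous on bounded sets. Suppose that the iterates converge in norm to a regular solution, as happens whenever $F$ has an invertible derivative at a solution. Then the asymptotic reduction of the residual per evaluation is at least as good as that of the best polynomial iteration for this derivative, which the method does not know. In $\ell_2$, no deterministic algorithm can guarantee a smaller factor. In $\mathbb R^n$ the factor is zero, so convergence to a regular solution is R-superlinear in every dimension, with $O(n)$ storage and without symmetry of the Jacobian. These rates are asymptotic and assume exact arithmetic.

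**Keywords:** spectral gradient method; monotone equations; projection method; superlinear convergence; optimal reduction factor

**MSC:** 65H10; 65K05; 47H05; 90C56

## 1. Introduction

Monotone equations arise in convex optimization, saddle point problems and inverse problems. They are often so large that a solver can hold only a few vectors. Let $H$ be a real Hilbert space of dimension $n\le\infty$, let $F:H\to H$ be monotone, and let $\Lambda\subset H$ be closed and convex. We seek $x^*\in\Lambda$ such that
$$F(x^*)=0. \tag{1}$$

A spectral method uses steps $x_{k+1}=x_k-\lambda_kF(x_k)$. Barzilai and Borwein (BB) [2] computed the scalar $\lambda_k$ from the latest differences $\Delta x$ and $\Delta F$ as
$$\frac{\|\Delta x\|^2}{\langle \Delta F,\Delta x\rangle}\qquad\text{or}\qquad\frac{\langle \Delta F,\Delta x\rangle}{\|\Delta F\|^2}. \tag{2}$$
They proved R-superlinear convergence for strictly convex quadratics in two variables. Dai and Fletcher [3] gave evidence that this behavior is lost from dimension four onward. Fletcher's limited memory method [4] obtains better stepsizes for symmetric problems by storing several gradients.

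Zhang and Zhou [5] combined BB steps with the hyperplane projection of Solodov and Svaiter [6], and Yu et al. [7] added convex constraints. Awwal et al. [1] introduced a two-step version, TSSP. Their Theorem 1 states that TSSP converges when $H=\mathbb R^n$, $F$ is monotone and Lipschitz continuous, and (1) is solvable. Related methods converge linearly under an error bound [8], and more recent ones dispense with Lipschitz continuity [9,10].

Faster convergence has been obtained by storing more. Newton-type and quasi-Newton projection methods [11,12] are superlinear under smoothness and regularity assumptions, but they work with a matrix. Anderson acceleration of projection methods [13] keeps a window of past vectors.

For linear equations there is a classical benchmark. Let $\mathcal P_m$ be the set of real polynomials of degree at most $m$ with $p(0)=1$. For a bounded operator $J$, put
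$$\eta_m(J)=\min_{p\in\mathcal P_m}\|p(J)\|,\qquad \eta(J)=\inf_{m\ge1}\eta_m(J)^{1/m}=\lim_{m\to\infty}\eta_m(J)^{1/m}. \tag{3}$$
The limit exists because $\eta_{m+l}\le\eta_m\eta_l$. The number $\eta(J)$ is the optimal reduction factor of Nevanlinna [14]. Unrestarted GMRES achieves it with growing storage. Hybrid GMRES [15] saves storage by finding one polynomial and reapplying it through Richardson steps, but that polynomial may fail on later residuals.

We show that a two-step spectral method achieves the factor (3) for the nonlinear constrained problem (1) at regular solutions (Theorem 2). These include every solution at which $F$ has an invertible derivative, even if $F$ is not differentiable on any neighborhood of it. They also include nonisolated solutions under an error bound. The factor is optimal for deterministic algorithms in $\ell_2$ (Theorem 4), and it is zero in $\mathbb R^n$. We know of no earlier method with a fixed number of vectors that is proved to reach this factor without information on the spectrum. Nor do we know of an earlier spectral projection method that is superlinear in every dimension.

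Several ingredients are borrowed. Reapplying a polynomial through stepsizes follows [15]. The residual combinations used to learn it are those of Anderson extrapolation, regularized in Theorem 3 as in [16]. The coefficient update is a relaxation step [17], and online learning of scalings for gradient methods appears in [18].

We write $P_C$ for the projection onto a closed convex set $C$. Section 2 describes the method and proves its convergence and rate. Section 3 gives the lower bound, Section 4 gives applications, and Section 5 concludes.

## 2. Two-Step Iterative Scheme and Its Convergence Analysis

**Definition 1.** A mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in H$.

**Assumption 1.**

(i) The set $S=\{x\in\Lambda:F(x)=0\}$ is nonempty.

(ii) $F$ is monotone and uniformly continuous on bounded sets. In $\mathbb R^n$, this means monotone and continuous.

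Under this assumption $F$ is bounded on bounded sets. By Minty's lemma,
$$F(x)=0\iff\langle F(y),y-x\rangle\ge0\quad\text{for all }y\in H, \tag{4}$$
so $S$ is closed and convex. The method consists of three operations, each performed at a point $x\in\Lambda$ with $F(x)\ne0$.

**The cycle.** For $c\in\mathbb R^m$, write
$$p_c(z)=1+\sum_{i=1}^mc_i\big((1-z)^i-1\big)=\prod_{i=1}^m(1-\zeta_iz). \tag{5}$$
The map $c\mapsto p_c$ is a bijection onto $\mathcal P_m$. The $\zeta_i$ are the roots of the monic polynomial $z^mp_c(1/z)$, so they are bounded when $c$ is bounded. Given $\delta\in(0,1]$, set
$$\tilde\zeta_i=|\operatorname{Re}\zeta_i|+\delta+\mathrm i\operatorname{Im}\zeta_i.$$
Start from $y=x$. For each real $\tilde\zeta_i$, replace $y$ by $y-\tilde\zeta_iF(y)$. For each nonreal conjugate pair, take the two steps
$$w=y-\alpha F(y),\qquad y\leftarrow y-\beta F(w),\qquad\text{where }\ \beta=2\operatorname{Re}\tilde\zeta_i,\quad \alpha=|\tilde\zeta_i|^2/\beta. \tag{6}$$
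The output is $u=P_\Lambda(y)$. Given $F(x)$, computing $u$ and $F(u)$ takes $m$ evaluations.

**The learning step.** Put $y_0=x$ and $y_i=y_{i-1}-F(y_{i-1})$ for $1\le i\le m$. Define
$$v_i=\frac{F(y_i)}{\|F(x)\|},\qquad r(c)=v_0+\sum_{i=1}^mc_i(v_i-v_0). \tag{7}$$
One sweep through the $y_i$ accumulates $r=r(c)$. A second sweep gives the numbers $q_i=\langle v_i-v_0,r\rangle$. If $q\neq0$, replace $c$ by
$$c^+=c-\frac{\|r\|^2}{2\|q\|^2}\,q. \tag{8}$$
This is the projection of $c$ onto the half-space $\{c':\langle r(c'),r\rangle\le\|r\|^2/2\}$. It takes $2m$ evaluations, and the vectors $v_i$ need not be kept.

**The projection step.** Choose $\lambda\in[\lambda_{\min},\lambda_{\max}]$ using at most one extra evaluation, for instance by truncating a BB parameter (2). Let $\tau$ be the first of $\lambda,\lambda\varrho,\lambda\varrho^2,\dots$ for which $z=x-\tau F(x)$ satisfies
$$\langle F(z),F(x)\rangle\ge\sigma\|F(x)\|^2. \tag{9}$$
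Following [6], set
$$x^+=P_\Lambda\left[x-\frac{\langle F(z),x-z\rangle}{\|F(z)\|^2}F(z)\right].$$

**Lemma 1.** *Under Assumption 1, the projection step is well defined, and every $\bar x\in S$ satisfies*
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\sigma^2\tau^2\frac{\|F(x)\|^4}{\|F(z)\|^2}. \tag{10}$$
*For any $\varepsilon>0$, repeated projection steps reach a point with $\|F\|\le\varepsilon$.*

**Proof of Lemma 1.** Continuity gives (9) for small $\tau$, and (9) implies $F(z)\ne0$. Monotonicity gives
$$\langle F(z),x-\bar x\rangle\ge\langle F(z),x-z\rangle\ge\sigma\tau\|F(x)\|^2.$$
Expanding the square and using that $P_\Lambda$ is nonexpansive yields (10).

Suppose that the residual always exceeds $\varepsilon$. By (10), all points and trial points lie in a bounded set. Uniform continuity provides $\tau_1>0$ such that $\|F(x-\tau F(x))-F(x)\|\le(1-\sigma)\varepsilon$ at all these points whenever $\tau\le\tau_1$. Such a $\tau$ passes (9), so the accepted stepsizes are at least $\min\{\lambda_{\min},\varrho\tau_1\}$. Then (10) gives a fixed positive decrease at every step, which is impossible. □

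The next lemma explains why positive stepsizes suffice.

**Lemma 2.** *Let $J$ be a bounded monotone linear operator. Put $\hat\zeta_i=|\operatorname{Re}\zeta_i|+\mathrm i\operatorname{Im}\zeta_i$ and $\hat p(z)=\prod_i(1-\hat\zeta_iz)$. Then $\|\hat p(J)v\|\le\|p_c(J)v\|$ for all $v\in H$.*

**Proof of Lemma 2.** In the complexification of $H$ we have $\operatorname{Re}\langle Jh,h\rangle\ge0$. Since $|\hat\zeta_i|=|\zeta_i|$ and $\hat\zeta_i-\zeta_i$ is real and nonnegative,
$$\|(I-\zeta_iJ)h\|^2-\|(I-\hat\zeta_iJ)h\|^2=2(\hat\zeta_i-\zeta_i)\operatorname{Re}\langle Jh,h\rangle\ge0.$$
The factors commute, so they can be replaced one at a time. □

We now state the method, writing $g_k=\|F(x_k)\|$. A pair $(m,s)$ represents an attempt to reduce the residual by the factor $2^{-s}$ with $m$ evaluations.

> **Algorithm 1: Two-Step Spectral Projection Method with Learned Cycles**
>
> **Input:** $x_0\in\Lambda$, $\sigma,\varrho\in(0,1)$ and $0<\lambda_{\min}\le\lambda_{\max}$. Set $k=0$ and $j=1$.
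>
> **Step 1 (start of phase $j$).** Order the integer pairs $(m,s)$ with $1\le m\le\min\{j,n\}$ and $1\le s\le j$ by nonincreasing $s/m$. Take the first pair. Set $c=0\in\mathbb R^m$ and $W=0$.
>
> **Step 2.** If $g_k=0$, stop. Otherwise compute $u$ by the cycle at $x_k$ with $\delta=2^{-j}$.
>
> **Step 3 (success).** If $\|F(u)\|\le2^{-s}g_k$ and $\|u-x_k\|\le\sqrt{g_k}$, set $x_{k+1}=u$, add $m$ to $W$, and go to Step 5.
>
> **Step 4 (failure).** Update $c$ by the learning step at $x_k$. Apply projection steps from $x_k$, and let $x_{k+1}$ be the first point with residual at most $g_k/2$. If the current pair has now failed $2^j$ times in this phase, discard it and take the next pair, with $c=0$.
>
> **Step 5.** Increase $k$ by one. If $W\ge j^42^j$ or no pair remains, increase $j$ by one and go to Step 1. Otherwise go to Step 2.

**Remark 1.**

(i) Every iteration at least halves the residual. Phase $j$ has finitely many iterations and, unless the method stops, at least $2^j$. Hence during a phase $j\ge2$,
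$$k\ge2^{j-1}\qquad\text{and}\qquad g_k\le g_0\,2^{-2^{j-1}}. \tag{11}$$

(ii) The pairs can be generated as needed. The method therefore stores a fixed number of vectors and $O(m)$ scalars, where $m\le\min\{n,1+\log_2(k+1)\}$. In $\mathbb R^n$ this is $O(n)$ numbers. Scalar computations, including the factorization (5), are taken to be exact.

(iii) If the method stops, we continue the sequence as a constant. All rate statements below are then trivial, so their proofs assume that it does not stop.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is well defined, and $x_k$ converges weakly to some $x^*\in S$, hence in norm if $n<\infty$. Moreover,*
$$\|x_k-x^*\|\le2\operatorname{dist}(x_k,S)+4\sqrt{g_k}. \tag{12}$$
*If $F$ is also Lipschitz continuous, a feasible point with $\|F\|\le\varepsilon$ is found within $O(\varepsilon^{-2})$ evaluations, with a constant independent of $n$.*

**Proof of Theorem 1.** Lemma 1 shows that Step 4 ends. For $\bar x\in S$, Step 3 and (10) give
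$$\|x_{k+1}-\bar x\|\le\|x_k-\bar x\|+\sqrt{g_k},\qquad\sum_{i\ge k}\sqrt{g_i}\le4\sqrt{g_k}.$$
Thus $\|x_k-\bar x\|$ converges for every $\bar x\in S$. Since $F(x_k)\to0$, monotonicity and (4) show that every weak cluster point lies in $S$. Opial's lemma gives weak convergence. Also $\|x^*-\bar x\|\le\|x_k-\bar x\|+4\sqrt{g_k}$, and the choice $\bar x=P_S(x_k)$ yields (12).

Suppose that $F$ is $L$-Lipschitz. Every $\tau\le(1-\sigma)/L$ passes (9), and $\|F(z)\|\le(1+L\lambda_{\max})\|F(x)\|$. So a projection step uses $O(1)$ evaluations. As long as the residual exceeds $\varepsilon$, it lowers $\|x-\bar x\|^2$ by a fixed multiple of $\varepsilon^2$. All successes together raise this quantity by at most $2R^2$, where $R=\|x_0-\bar x\|+4\sqrt{g_0}$. Hence there are $O(\varepsilon^{-2})$ projection steps. Finally, there are $O(\log(1/\varepsilon))$ iterations, and by (11) iteration $k$ uses $O(\log(k+2))$ other evaluations. □

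Theorem 1 is of a known type (compare [9,10]). Our main result concerns the rate at the following solutions.

**Definition 2.** A point $x^*\in S$ is *regular*, with derivative the bounded linear operator $J$, if two conditions hold.

(R1) There is $K>0$ such that $\operatorname{dist}(x,S)\le K\|F(x)\|$ for all $x\in H$ near $x^*$.

(R2) As $t\to0$,
$$\omega(t):=\sup\left\{\frac{\|F(y)-J(y-\bar x)\|}{\|y-\bar x\|}:\ \bar x\in S,\ y\ne\bar x,\ \|\bar x-x^*\|\le t,\ \|y-x^*\|\le t\right\}\to0.$$

Then $J=F'(x^*)$, so $J$ is monotone. Let $J_0$ be its restriction to the invariant subspace $\overline{\operatorname{ran}J}$, and put $\kappa=\max\{1,K(\|J\|+1)\}$.

**Remark 2.**

(i) *If $F$ is Fréchet differentiable at $x^*\in S$ and $J=F'(x^*)$ has a bounded inverse, then $S=\{x^*\}$, $x^*$ is regular, and $x_k\to x^*$ in norm.*

To prove this, choose $t_0>0$ such that $\|J^{-1}\|t_0\le1/4$ and
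$$\|F(x^*+h)-Jh\|\le\frac{\|h\|}{4\|J^{-1}\|}\qquad\text{whenever }\|h\|\le\|J^{-1}\|t_0.$$
For $e=x-x^*\ne0$, put $t=t_0\min\{1,\|e\|\}$ and $h=tJ^{-1}e/\|e\|$. Then $\|h\|\le\|e\|/4$, and $F(x^*+h)$ is within $t/4$ of $te/\|e\|$. By monotonicity,
$$\tfrac54\|e\|\,\|F(x)\|\ge\langle F(x),e-h\rangle\ge\langle F(x^*+h),e-h\rangle\ge\tfrac7{16}t\|e\|.$$
Thus $\|F(x)\|\ge\frac13t_0\min\{1,\|x-x^*\|\}$ on $H$, and the three claims follow.

(ii) Condition (R2) also holds if $F$ is continuously differentiable near $x^*$. For $x^*$ in the interior of $\Lambda$, (R1) is the usual local error bound. Singular derivatives and nonisolated solutions are therefore allowed.

(iii) A bounded monotone linear operator satisfies $\ker J=\ker J^*$. Indeed, either $Jh=0$ or $J^*h=0$ gives $\langle Jh,h\rangle=0$, and hence $(J+J^*)h=0$. If $n<\infty$, it follows that $J_0$ is invertible, and the Cayley–Hamilton theorem gives $\eta_n(J_0)=0$.

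**Lemma 3.** *Let $x^*$ be regular. From any $x\in\Lambda$ close enough to $x^*$, projection steps halve the residual within a bounded number of evaluations.*

**Proof of Lemma 3.** By (10), the steps remain close to $x^*$. Applying (R1) and (R2) with $\bar x=P_S(x)$ gives
$$K^{-1}\operatorname{dist}(x,S)\le\|F(x)\|\le(\|J\|+1)\operatorname{dist}(x,S). \tag{13}$$
It also gives $F(x-\tau F(x))=(I-\tau J)F(x)+o(\|F(x)\|)$ as $x\to x^*$, uniformly for $\tau\le\lambda_{\max}$. So every $\tau\le(1-\sigma)/(2\|J\|+1)$ in this range passes (9). Consequently the number of trials is bounded, the accepted stepsize is bounded below, and $\|F(z)\|=O(\|F(x)\|)$. By (10) and (13), each step reduces $\operatorname{dist}(x,S)$ by a fixed factor. A second use of (13) completes the proof. □

**Lemma 4.** *Let $x^*$ be regular, and fix $m\ge1$ and $B>0$. There are $C\ge1$ and $t_0>0$ with the following property. Suppose that $x\in\Lambda$, $g=\|F(x)\|>0$, $\delta\in(0,1]$, $\|c\|\le B$ and*
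$$C\big(\|x-x^*\|+g/\delta\big)\le t\le t_0.$$
*Then the vectors in (7) and the output $u$ of the cycle satisfy*
$$\|v_i\|\le C,\qquad\|r(c)\|\le\|p_c(J_0)\|+C\omega(t), \tag{14}$$
$$\|u-x\|\le Cg,\qquad\|F(u)\|\le g\big[\kappa\|r(c)\|+C(\delta+\omega(t))\big]. \tag{15}$$

**Proof of Lemma 4.** Choose $t_0$ so that $\omega(t_0)\le1$ and (R1) holds within distance $t_0$ of $x^*$. Put $\bar x=P_S(x)$, $e=x-\bar x$ and $\omega=\omega(t)$. Then $\|e\|\le Kg$ and $\|\bar x-x^*\|\le\|x-x^*\|$.

All implied constants below depend only on $m,B,K$ and $\|J\|$. The inductions show that each new point lies within $O(g/\delta)$ of $\bar x$. For $C$ large enough it therefore lies within $t$ of $x^*$, and (R2) applies to it.

For the sweep, induction gives $y_i-\bar x=(I-J)^ie+O(\omega g)$. Since $F(x)=Je+O(\omega g)$, we obtain $v_i=(I-J)^iv_0+O(\omega)$, and so
$$r(c)=p_c(J)v_0+O(\omega). \tag{16}$$
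The unit vector $v_0$ is within $O(\omega)$ of $Je/g\in\operatorname{ran}J$. This proves (14).

For the cycle, the numbers $\tilde\zeta_i$, $\beta$ and $\alpha\beta$ are $O(1)$, while $\alpha=O(1/\delta)$. Suppose that $y-\bar x=O(g)$. In (6),
$$w-\bar x=(I-\alpha J)(y-\bar x)+O(\alpha\omega g)=O\big((1+\alpha)g\big).$$
The next point $y^+$ therefore satisfies
$$y^+-\bar x=(I-\beta J+\alpha\beta J^2)(y-\bar x)+O\big(\beta(1+\alpha)\omega g\big).$$
The error term is $O(\omega g)$, and the operator is the product of the two conjugate factors $I-\tilde\zeta_iJ$. A real $\tilde\zeta_i$ likewise contributes its factor with error $O(\omega g)$. With $\tilde p(z)=\prod_i(1-\tilde\zeta_iz)$, the final point thus satisfies
$$y-\bar x=\tilde p(J)e+O(\omega g),\qquad F(y)=\tilde p(J)F(x)+O(\omega g).$$
We have $\|\tilde p(J)-\hat p(J)\|=O(\delta)$. Lemma 2 and (16) now give
$$\|F(y)\|\le g\big[\|r(c)\|+O(\delta+\omega)\big].$$

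Finally, $P_\Lambda$ is nonexpansive and fixes $x$ and every point of $S$. Hence $\|u-x\|\le\|y-x\|=O(g)$ and $\|u-x^*\|\le t$. By (R2) and (R1),
$$\|F(u)\|\le(\|J\|+1)\operatorname{dist}(u,S)\le(\|J\|+1)\operatorname{dist}(y,S)\le\kappa\|F(y)\|.$$
This proves (15). □

The key point is that a realistic target can fail only a limited number of times, however the direction of the residual changes.

**Lemma 5.** *Suppose that $x_k$ converges in norm to a regular solution. Fix a positive integer $m\le n$, and put $\omega_j=\omega\big(2^{-2^{j-3}}\big)$. There is $C_m$ such that, for all large $j$, no pair $(m,s)$ satisfying*
$$2^{-s}\ge4\kappa\,\eta_m(J_0)+C_m\big(\omega_j+2^{-j/2}\big) \tag{17}$$
*is discarded in phase $j$.*

**Proof of Lemma 5.** Choose $c^*$ with $\|p_{c^*}(J_0)\|=\eta_m(J_0)$. Take $C$ from Lemma 4 with $B=1+2\|c^*\|$, and set
$$C_m=8\sqrt m\,\kappa C(1+\|c^*\|).$$
By (R1), (11) and (12), for all large $j$ the hypothesis of Lemma 4 on $x$ holds throughout phase $j$, with $\delta=2^{-j}$ and $t=2^{-2^{j-3}}$. For large $j$ we also have $Cg_k\le\sqrt{g_k}$.

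We show by induction that $\|c-c^*\|\le\|c^*\|$ while the pair is in use. This holds initially, because $c=0$, and successes do not change $c$.

Consider a failure, and write $r=r(c)$. By (15), the test on $\|u-x_k\|$ is passed, so the residual test is not. Hence
$$2^{-s}<\kappa\|r\|+C(2^{-j}+\omega_j).$$
By (17), the last term is at most $2^{-s}/2$. It follows that $\|r\|>2^{-s}/(2\kappa)$. On the other hand, (14) and (17) give
$$\|r(c^*)\|\le\eta_m(J_0)+C\omega_j\le\frac{2^{-s}}{4\kappa}<\frac{\|r\|}2.$$
So $c^*$ lies in the half-space associated with (8), and $c$ does not. In particular $q\ne0$. Using $\|q\|\le2C\sqrt m\,\|r\|$, we find
$$\|c-c^*\|^2-\|c^+-c^*\|^2\ge\frac{\|r\|^4}{4\|q\|^2}\ge\frac{4^{-s}}{64m\kappa^2C^2}\ge(1+\|c^*\|)^2\,2^{-j}.$$
This completes the induction. The total decrease is at most $\|c^*\|^2$, so there are fewer than $2^j$ failures. □

Let $\hat x_N$ be the last iterate $x_k$ produced within the first $N$ evaluations of $F$. Every evaluation is counted, including those spent on learning and line searches.

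**Theorem 2.** *Let Assumption 1 hold, and suppose that the iterates of Algorithm 1 converge in norm to a regular solution $x^*$.*

*(i) We have*
$$\limsup_{N\to\infty}\|F(\hat x_N)\|^{1/N}\le\eta(J_0),$$
*and the same bound holds for $\operatorname{dist}(\hat x_N,S)$. If $n<\infty$, then $\|\hat x_N-x^*\|^{1/N}\to0$.*

*(ii) Suppose that $\eta_m(J_0)=0$ for a positive integer $m\le n$, and that $\omega(t)=O\big((\log(1/t))^{-a}\big)$ for some $a\in(0,1/2]$. Then*
$$\|F(\hat x_N)\|\le N^{-(a-o(1))N/m}.$$

**Proof of Theorem 2.** We first count evaluations. Suppose that, for every large $j$, the list of phase $j$ contains a pair $(m,s_j)$ that is not discarded. Every pair used in that phase then has ratio at least $s_j/m$, and the phase ends with
$$j^42^j\le W<j^42^j+j.$$
There are at most $j^22^j$ failures in the phase. By Lemma 3, each costs at most $3j+O(1)$ evaluations.

Let evaluation $N$ belong to phase $j$. These bounds show that $N=\Theta(j^42^j)$. Put $l=\lceil\log_2j\rceil$. Among the first $N$ evaluations:

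- failures account for $O(j^32^j)$;
- the phases before $j-l$ account for $O(j^42^{j-l})=O(j^32^j)$;
- an unfinished iteration accounts for $O(j)$.

Thus $(1-O(1/j))N$ evaluations belong to completed successes in phases $j-l,\dots,j$. A success with pair $(m',s')$ uses $m'$ evaluations and reduces the residual by at least the factor $2^{-s'}$. No iteration increases the residual. Therefore
$$\log_2\frac{g_0}{\|F(\hat x_N)\|}\ge\big(1-O(1/j)\big)\,N\min_{j-l\le i\le j}\frac{s_i}{m}. \tag{18}$$

(i) The residuals are bounded, so we may assume that $\eta(J_0)<1$. Fix $\theta\in(\eta(J_0),1)$. There is an integer $1\le m\le n$ with $8\kappa\eta_m(J_0)\le\theta^m$. This follows from (3) if $n=\infty$, and from Remark 2(iii) if $n<\infty$. For $s=\lceil m\log_2(1/\theta)\rceil$, we have
$$4\kappa\eta_m(J_0)<2^{-s}\le\theta^m.$$
Since $\omega_j\to0$, this fixed pair satisfies (17) for all large $j$. Lemma 5 and (18) give $\limsup\|F(\hat x_N)\|^{1/N}\le\theta$. Now let $\theta$ decrease to $\eta(J_0)$. The remaining claims follow from (R1), (12) and Remark 2(iii).

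(ii) Here $\omega_j+2^{-j/2}=O(2^{-aj})$. So (17) holds with $s_j=\lfloor aj\rfloor-s_0$ for a fixed integer $s_0\ge0$. Since $j=(1-o(1))\log_2N$, the claim follows from (18). □

In $\mathbb R^n$, more smoothness allows a variant with an order of convergence greater than one. Fix $\gamma\in(0,1/2]$, and omit the phases and the update (8). At each iteration use $m=n$, $s=1$ and $\delta=\min\{1,g_k^\gamma\}$, and let $c$ minimize
$$\|r(c)\|^2+\delta^2\|c\|^2.$$

**Theorem 3.** *Let $n<\infty$ and let Assumption 1 hold. This variant uses $O(n)$ storage and converges to a solution. If its limit is regular with $\omega(t)=O(t^{2\gamma})$, then every sufficiently late iteration uses at most $2n^2+2n$ evaluations, and $g_{k+1}=O(g_k^{1+\gamma})$.*

**Proof of Theorem 3.** Let $V$ have columns $v_i-v_0$. The minimizer solves
$$(V^TV+\delta^2I)c=-V^Tv_0.$$
The right side requires one sweep. Conjugate gradients solve the system in at most $n$ steps, each requiring two sweeps and $O(n)$ storage. Together with the cycle, this makes at most $2n^2+2n$ evaluations.

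The proofs of convergence and of (12) in Theorem 1 apply unchanged. At a regular limit, $\|x_k-x^*\|+g_k/\delta=O(\sqrt{g_k})$. Lemma 4 therefore applies with $t=O(\sqrt{g_k})$, and then $\omega(t)=O(\delta)$.

Choose $c^*$ with $p_{c^*}(J_0)=0$. By (14), $\|r(c^*)\|=O(\delta)$. Minimality gives $\|c\|=O(1)$ and $\|r(c)\|=O(\delta)$. Now (15) yields $\|F(u)\|=O(g_k^{1+\gamma})$ and $\|u-x_k\|=O(g_k)$. So every late iteration is a success. □

## 3. Lower Bound and Comparison

We now show that more storage or more general directions cannot improve the factor in Theorem 2(i). A deterministic algorithm here is any rule that chooses an answer $\hat u_N$ and the next evaluation point $u_N$ from $F(u_0),\dots,F(u_{N-1})$. The proof adapts the classical resisting oracle for linear equations [19].

**Theorem 4.** *Let $J$ be a bounded, monotone, boundedly invertible operator on a nonzero real Hilbert space. For every deterministic algorithm on $\Lambda=\ell_2$, there is a mapping $F(x)=Ax-b$ such that:*

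*(i) $A$ is bounded, monotone and boundedly invertible;*

*(ii) $\|p(A)\|\le\|p(J)\|$ for every real polynomial $p$, and $\eta(A)=\eta(J)$;*

*(iii) $\|F(\hat u_N)\|\ge\eta(J)^N/(2(N+1))$ for every $N\ge1$.*

**Proof of Theorem 4.** *A slow vector.* Fix $N\ge1$. Let $\mathcal C$ be the convex hull of the Gram matrices $(\langle J^ih,J^lh\rangle)_{0\le i,l\le N}$ with $\|h\|=1$. Its closure is compact. Identify a polynomial $p$ with its coefficient vector. The function $p^TGp$ is convex in $p$ and linear in $G$, and its maximum over $\overline{\mathcal C}$ is $\|p(J)\|^2$. By Sion's minimax theorem [20], some $\bar G\in\overline{\mathcal C}$ satisfies $p^T\bar Gp\ge\eta_N(J)^2$ for all $p\in\mathcal P_N$.

The midpoint of $\bar G$ and a relative interior point of $\mathcal C$ belongs to $\mathcal C$ and dominates $\bar G/2$. Hence there are finitely many vectors $h_l$ with
$$\sum_l\|h_l\|^2=1,\qquad\sum_l\|p(J)h_l\|^2\ge\tfrac12\eta_N(J)^2\quad\text{for all }p\in\mathcal P_N.$$
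Let $T=J\oplus J\oplus\cdots$, acting on the direct sum $H_1$. Multiply the $N$th family by $1/(N+1)$, and place all these vectors in distinct summands. This defines $v\in H_1$ with
$$\|p(T)v\|\ge\frac{\eta_N(J)}{2(N+1)}\ge\frac{\eta(J)^N}{2(N+1)}\qquad(N\ge1,\ p\in\mathcal P_N). \tag{19}$$

*The adversary.* Let $H_2$ be a second copy of $H_1$, and put $\tilde T=T\oplus T$ on $H_1\oplus H_2$. Let $\mathcal K_N=\operatorname{span}\{v,\dots,T^{N-1}v\}$, with $\mathcal K_0=\{0\}$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. We construct increasing finite-dimensional spaces $E_N\subset\ell_2$ and compatible linear isometries $U:E_N\to\mathcal K_N\oplus H_2$, starting from $E_0=\{0\}$.

At stage $N$, put $E_N'=E_N+\operatorname{span}\{u_N,\hat u_N,e_N\}$. Extend $U$ to $E_N'$ by sending the new orthonormal directions to orthonormal vectors of $H_2$ perpendicular to $UE_N$. Then $UE_N'\subset\mathcal K_N\oplus H_2$, and so
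$$Y=UE_N'+\tilde TUE_N'+\mathbb Rv\subset\mathcal K_{N+1}\oplus H_2.$$
Extend $U^{-1}$ to an isometry of $Y$ into $\ell_2$, and call its image $E_{N+1}$. Answer the query with $U^{-1}(\tilde TUu_N-v)$.

In the limit, $U$ extends to an isometry of $\ell_2$ onto a closed $\tilde T$-invariant subspace containing $v$. Put $A=U^{-1}\tilde TU$ and $b=U^{-1}v$. All the answers agree with $F(x)=Ax-b$.

The operator $A$ is monotone and bounded below, and it satisfies $\|p(A)\|\le\|p(J)\|$. Since $\ker A^*=\ker A=\{0\}$, it is boundedly invertible. Also $\|p(A)b\|=\|p(T)v\|$, so (19) gives $\eta(A)=\eta(J)$.

Finally, $U\hat u_N\in\mathcal K_N\oplus H_2$. The $H_1$ component of $UF(\hat u_N)$ is therefore $-p(T)v$ for some $p\in\mathcal P_N$. Now (19) gives (iii). □

**Remark 3.** The stepsizes of TSSP itself cannot give Theorem 2. Take $F(x)=x$ on $\Lambda=\mathbb R$. The second spectral parameter of [1] is then $1/(1+t)$, where $t>0$ is the shift used there. The line search multiplies it by at most one, so $|x_{k+1}|\ge\frac{t}{1+t}|x_k|$. Thus TSSP is at best linear on this problem, while Algorithm 1 is superlinear.

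## 4. Applications

**Corollary 1.** *Let Assumption 1 hold, and suppose that $F$ has a boundedly invertible Fréchet derivative $J$ at $x^*\in S$. Put $\rho=\limsup\|\hat x_N-x^*\|^{1/N}$ for Algorithm 1.*

*(i) If $J$ is symmetric with spectrum in $[\mu,L]$, where $\mu>0$, then $\rho\le(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.*

*(ii) If $J-\mu I$ is compact for some $\mu>0$, then $\rho=0$.*

**Proof of Corollary 1.** Remark 2(i) and Theorem 2 give $\rho\le\eta(J)$. Part (i) follows by using Chebyshev polynomials in (3).

For (ii), fix $\varepsilon>0$. Only finitely many spectral points of $J$ lie outside the disc $|z-\mu|\le\varepsilon$. Choose a real polynomial $p$ with $p(0)=1$ that vanishes at them. By the spectral mapping theorem, $p(J)(I-J/\mu)^l$ has spectral radius $O((\varepsilon/\mu)^l)$. Applying Gelfand's formula to this operator and letting $l\to\infty$ gives $\eta(J)\le\varepsilon/\mu$. Since $\varepsilon$ is arbitrary, $\eta(J)=0$. □

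Part (ii) covers regularized deblurring equations
$$\mu x+E^*\Phi(Ex-y)=0,$$
where $\mu>0$, the blurring operator $E$ is compact, and $\Phi$ is monotone and Lipschitz continuous. If the solution $x^*$ lies in $\Lambda$ and $\Phi$ is Fréchet differentiable at $Ex^*-y$, the convergence is superlinear, even in function space.

Regularity is also typical under the hypotheses of [1]. Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous. Let $Z$ be the set where $F$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [21], $F(Z)$ has Lebesgue measure zero. For every $b\in F(\Lambda)\setminus F(Z)$, Remark 2(i) applies to $F-b$. Hence Algorithm 1 solves $F(x)=b$, $x\in\Lambda$, R-superlinearly.

## 5. Conclusions

The convergence theorem of [1] can be strengthened, at regular solutions, to an optimal rate theorem by changing the rule for the stepsizes. The method keeps positive scalar steps and a fixed number of stored vectors. It attains the optimal reduction factor of the unknown derivative, and in $\mathbb R^n$ it converges R-superlinearly in every dimension.

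The rates are asymptotic, and the constants $C_m$ can be very large, so the fast regime may begin only at very high accuracy. We have not studied rounding errors or run numerical experiments. Finding a learning rule that uses $O(m)$ scalars and has a cost polynomial in $m$ remains open.
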